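# From Optimality to Accuracy: Sharp Model Reduction Rates for Linear Control Systems on Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilki, Breiten and Güğercin showed that the interpolatory conditions for $\mathcal H_2$ optimality are the same on every Banach state space $X$. We show that the attainable accuracy depends on $X$, and we determine how. We consider systems with a fixed exponential stability bound whose actuators and sensors have normalized, square summable norms, and we study the worst-case error of the best reduced model of order $r$. For $0\le\alpha\le 1/2$, three statements are equivalent: the $\mathcal H_2$ error is $O(r^{-\alpha})$, the $\mathcal H_\infty$ error is $O(r^{-\alpha-1/2})$, and the Grothendieck numbers of $X$ are $O(n^{1/2-\alpha})$. No infinite dimensional space admits $\alpha>1/2$, and $\alpha=1/2$ characterizes weak Hilbert spaces. The worst-case $\mathcal H_2$ error tends to zero if and only if $X$ has nontrivial type. On infinite dimensional $L_p$ spaces the exact exponent is $\alpha=1/\max(p,p')$. One input and one output already force it, as the damped Koopman semigroup of a rotation shows. For such scalar systems on $L_p$, $k$ degrees of smoothness of the actuator improve both exponents by exactly $k$.

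## 1 Introduction

Let $\mathcal A$ generate an exponentially stable $C_0$-semigroup $(\mathcal T_t)_{t\ge0}$ on a Banach space $X$. Given separable Hilbert spaces $U,Y$ and bounded operators $\mathcal B\colon U\to X$ and $\mathcal C\colon X\to Y$, consider the linear time-invariant system
$$
\dot x(t)=\mathcal Ax(t)+\mathcal Bu(t),\qquad y(t)=\mathcal Cx(t),\qquad x(0)=0. \tag{1}
$$
Its impulse response is $g(t)=\mathcal C\mathcal T_t\mathcal B$, and its transfer function is $\mathcal G(s)=\mathcal C(s\,\mathrm{id}_X-\mathcal A)^{-1}\mathcal B$. A *reduced model of order at most $r$* is a function
$$
\mathcal G_r(s)=\mathcal C_r(sI-\mathcal A_r)^{-1}\mathcal B_r,
$$
where $\mathcal A_r$ is a complex Hurwitz matrix of size at most $r$ and $\mathcal B_r,\mathcal C_r$ are bounded. The smallest possible errors are
$$
E_{r,2}(\mathcal G)=\inf_{\mathcal G_r}\|\mathcal G-\mathcal G_r\|_{\mathcal H_2},\qquad
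E_{r,\infty}(\mathcal G)=\inf_{\mathcal G_r}\|\mathcal G-\mathcal G_r\|_{\mathcal H_\infty}.
$$

In finite dimensions, an $\mathcal H_2$ optimal model interpolates $\mathcal G$ at its own reflected poles [13]. Tilki, Breiten and Güğercin [22] extended these conditions, along with interpolatory projections and the Loewner framework, to (1). One of their reasons for allowing Banach state spaces is the Koopman formulation of nonlinear dynamics. Their optimality conditions [22, Theorem 9] do not involve $X$, and they give no estimate of the optimal error. We ask which error guarantees can be added to that theory.

Existing estimates fall into two groups. The first starts from the transfer function. It includes the Adamjan–Arov–Krein (AAK) theorem and the bounds for balanced truncation [1, 8, 9, 14], Peller's Besov space theory [18], and the $\mathcal H_2$ lower bounds in [2, 3, 10]. The second starts from a Hilbert space realization with finitely many inputs and outputs. There the Hankel operator is nuclear [4], and its singular values decay much faster if the semigroup is analytic [17]. Separately, the eigenvalues of nuclear operators on a Banach space are known to reflect its geometry [12, 16, 20]. We use a determinant argument from that theory. We are not aware of an earlier result that determines model reduction rates from the geometry of the state space.

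The relevant quantity is the largest determinant of a matrix $(\langle w_i,v_j\rangle)$ built from unit vectors $v_j\in X$ and $w_i\in X^*$. The reduced matrix $\mathcal E_r$ of the Petrov–Galerkin projection in [22] has exactly this form. For the class of systems in Definition 3.1, our contributions are the following.

- In Theorem 5, we show that the growth of these determinants characterizes the worst-case power rates in both norms.
- In Theorem 7, we show that a uniform $\mathcal H_2$ rate exists exactly when $X$ has nontrivial type. Otherwise, for the stability bound $\|\mathcal T_t\|\le e^{-t}$, no finite order improves on the zero model in the worst case.
- In Theorems 10 and 11, we prove the sharp rates on $L_p$, with lower bounds from systems with one input and one output.
- In Corollary 12, we obtain scalar systems on $L_p$, $p\ne2$, that have no exponentially stable Hilbert space realization with bounded input and output operators.

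With $q=\max(p,p')$, the exact worst-case orders on infinite dimensional spaces are as follows.

| State space | $\mathcal H_2$ error | $\mathcal H_\infty$ error |
|---|---|---|
| Hilbert or weak Hilbert | $r^{-1/2}$ | $r^{-1}$ |
| $L_p$, $1<p<\infty$ | $r^{-1/q}$ | $r^{-1/2-1/q}$ |
| Trivial type, such as $L_1$ or $C(K)$ | $1$ | $r^{-1/2}$ |

The lower bounds hold for every reduced model, and hence for every stable interpolatory, Loewner or $\mathcal H_2$ optimal one. The upper bounds do not depend on the dimensions of $U$ and $Y$.

Section 2 collects the results we use. Section 3 treats general Banach spaces, and Section 4 treats $L_p$ spaces and Koopman semigroups. One compactness argument is deferred to the appendix.

## 2 Mathematical preliminaries and notation

All spaces are complex and nonzero. The bilinear pairing of $X^*$ and $X$ is $\langle\cdot,\cdot\rangle$, and inner products carry a subscript. The Hilbert–Schmidt norm is $\|\cdot\|_{\mathcal N_2}$. The letter $\kappa$ denotes positive constants that depend only on their subscripts and may change from line to line.

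For a compact operator $K$ between Hilbert spaces, let $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ be its singular values, and put $\operatorname{tail}_n(K)=(\sum_{l>n}\sigma_l(K)^2)^{1/2}$. If $\operatorname{rank}F\le n$, then
$$
\sigma_{l+n}(K)\le\sigma_l(K-F)\quad(l\ge1),\qquad \operatorname{tail}_n(K)\le\|K-F\|_{\mathcal N_2}. \tag{2}
$$

Let $f\in L_1\cap L_2(\mathbb R_+;\mathcal N_2(U,Y))$ have Laplace transform $\mathscr Lf$. As in [22], the $\mathcal H_2$ norm is built on the Hilbert–Schmidt norm, so $\|\mathscr Lf\|_{\mathcal H_2}=\|f\|_{L_2}$. The $\mathcal H_\infty$ norm is the supremum of the operator norm on the imaginary axis. The Hankel operator $(H_fu)(t)=\int_0^\infty f(t+\tau)u(\tau)\,\mathrm d\tau$ satisfies
$$
\|H_f\|\le\|\mathscr Lf\|_{\mathcal H_\infty},\qquad \|H_f\|_{\mathcal N_2}^2=\int_0^\infty t\,\|f(t)\|_{\mathcal N_2}^2\,\mathrm dt. \tag{3}
$$
The Hankel operator of a reduced model of order at most $r$ has rank at most $r$. Hence $E_{r,\infty}(\mathcal G)\ge\sigma_{r+1}(H_g)$. We use the matrix-valued AAK theorem in the following form.

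**Theorem 1** ([1, 8], [18, Chapter 4]). *Let $U,Y$ be finite dimensional, let $f$ be as above, and let $n\ge0$. There is a reduced model of order at most $n$ whose impulse response $\tilde f$ satisfies $\|H_f-H_{\tilde f}\|=\sigma_{n+1}(H_f)$.*

The *Grothendieck numbers* of $X$ [7, 12] are
$$
\Gamma_n(X)=\sup\Big\{\big|\det(\langle w_i,v_j\rangle)_{i,j=1}^n\big|^{1/n}\;:\;\|v_j\|_X\le1,\ \|w_i\|_{X^*}\le1\Big\}.
$$
Hadamard's inequality gives $\Gamma_n(X)\le\sqrt n$, and $\Gamma_n(X)\le1$ for Hilbert spaces. By a theorem of Pisier [20], $\sup_n\Gamma_n(X)<\infty$ if and only if $X$ is a *weak Hilbert space*. Some weak Hilbert spaces, such as the 2-convexified Tsirelson space, are not isomorphic to a Hilbert space.

The space $X$ has *trivial type* if, for every $n$ and $\varepsilon>0$, there are $v_1,\dots,v_n\in X$ with
$$
(1-\varepsilon)\sum_j|a_j|\le\Big\|\sum_ja_jv_j\Big\|\le\sum_j|a_j|\qquad\text{for all }a\in\mathbb C^n. \tag{4}
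$$
Otherwise it has *nontrivial type*. The latter is equivalent to having Rademacher type greater than one [15, Chapter 7].

## 3 Optimal reduction rates on Banach spaces

We first bound Hankel singular values in terms of $\Gamma_n(X)$. We then convert these bounds into reduced models and show that the resulting rates cannot be improved.

### 3.1 The worst-case model reduction problem

**Definition 3.1.** For $M\ge1$, let $\Sigma_M(X)$ be the class of systems (1), with arbitrary $U$ and $Y$, that satisfy two conditions.

1. $\|\mathcal T_t\|\le Me^{-t}$ for all $t\ge0$.
2. For some orthonormal bases $(u_l)$ of $U$ and $(y_i)$ of $Y$, the *actuators* $b_l=\mathcal Bu_l$ and the *sensors* $c_i=\langle\mathcal C\,\cdot,y_i\rangle_Y$ obey
$$
\sum_l\|b_l\|_X^2\le1,\qquad\sum_i\|c_i\|_{X^*}^2\le1.
$$

For a class $\Sigma$ of systems, $E_{r,2}(\Sigma)$ and $E_{r,\infty}(\Sigma)$ denote the suprema of the two optimal errors over $\Sigma$.

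**Remark 3.2.** After rescaling time, input and output, every exponentially stable system (1) with finite dimensional $U$ and $Y$ belongs to some $\Sigma_M(X)$. When $X$ is a Hilbert space, the second condition bounds the Hilbert–Schmidt norms of $\mathcal B$ and $\mathcal C$. This excludes the heat equation example of [22], but some such condition is needed on both operators. Indeed, for $X=\ell_2$, $\mathcal A=-\mathrm{id}$, $\mathcal B=\mathrm{id}$ and Hilbert–Schmidt $\mathcal C$, the optimal $\mathcal H_2$ error is $\operatorname{tail}_r(\mathcal C)/\sqrt2$, which can decay arbitrarily slowly.

Every system in $\Sigma_M(X)$ satisfies $\|g(t)\|_{\mathcal N_2}\le Me^{-t}$. Keeping only the first $N$ actuators and sensors changes $g(t)$ by at most $\varepsilon_Ne^{-t}$ in this norm, where $\varepsilon_N\to0$. The change in $\mathcal G$ then tends to zero in both $\mathcal H_2$ and $\mathcal H_\infty$. Therefore *it suffices to prove upper bounds for finite dimensional $U$ and $Y$*, with constants independent of their dimensions.

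### 3.2 Hankel singular values and Grothendieck numbers

The next lemma is a singular value version of Grothendieck's estimate for Fredholm determinants [12]; see also [7, 20].

**Lemma 2.** *Let $\Omega,\Omega'$ be $\sigma$-finite measure spaces. Let $\xi\colon\Omega\to X$ be strongly measurable and $\eta\colon\Omega'\to X^*$ weak\* measurable, with $\|\xi\|\le\varphi\in L_2(\Omega)$ and $\|\eta\|\le\psi\in L_2(\Omega')$ pointwise. Then the operator $K\colon L_2(\Omega)\to L_2(\Omega')$ with kernel $\langle\eta(z'),\xi(z)\rangle$ satisfies $\|K\|_{\mathcal N_2}\le\|\varphi\|_2\|\psi\|_2$ and*
$$
\sigma_n(K)\le\frac{e\,\Gamma_n(X)}{n}\,\|\varphi\|_2\|\psi\|_2 .
$$

*Proof.* The first bound is immediate. The restriction $\Lambda^nK$ of $K^{\otimes n}$ to antisymmetric functions has norm $\sigma_1(K)\cdots\sigma_n(K)$ and kernel $\frac1{n!}\det(\langle\eta(z_i'),\xi(z_j)\rangle)$. The modulus of the determinant is at most $\Gamma_n(X)^n\prod_i\psi(z_i')\prod_j\varphi(z_j)$. Thus
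$$
\sigma_n(K)^n\le\|\Lambda^nK\|_{\mathcal N_2}\le\frac{(\Gamma_n(X)\|\varphi\|_2\|\psi\|_2)^n}{n!},
$$
and the claim follows from $n!\ge(n/e)^n$. ∎

For a system in $\Sigma_M(X)$ and $j=0,1,2,\dots$, define
$$
\beta_j=2^{j-1},\qquad g_j(t)=e^{(1-\beta_j)t}g(t),\qquad H_j=H_{g_j}.
$$
By the semigroup law, $H_j$ has the form in Lemma 2. The measure spaces are the products of $\mathbb R_+$ with the index sets of the actuators and sensors, and
$$
\xi(\tau,l)=e^{(1-\beta_j)\tau}\mathcal T_\tau b_l,\qquad \eta(t,i)=e^{(1-\beta_j)t}\mathcal T_t^*c_i. \tag{5}
$$
The majorants $\varphi=Me^{-\beta_j\tau}\|b_l\|$ and $\psi=Me^{-\beta_jt}\|c_i\|$ have $L_2$ norm at most $M2^{-j/2}$. Consequently,
$$
\|H_j\|_{\mathcal N_2}\le M^22^{-j},\qquad\sigma_n(H_j)\le eM^22^{-j}\,\frac{\Gamma_n(X)}n. \tag{6}
$$

### 3.3 Constructing the reduced model

A single Hankel norm approximation does not give the rates we need. By (3), the Hankel operator gives little weight to small times, so it does not control the $\mathcal H_2$ error. The usual $\mathcal H_\infty$ bound involves $\sum_{n>r}\sigma_n$, which is infinite for the systems in Corollary 12.

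We therefore approximate each $H_j$ separately and join the results with a dyadic partition of unity, in the spirit of the Littlewood–Paley decompositions in [18]. The partition consists of exponentials, so it only doubles the total order.

**Lemma 3.** *Consider a system in $\Sigma_M(X)$ with finite dimensional $U,Y$. Let $n_0,n_1,\dots$ be nonnegative integers, finitely many of them nonzero. There is a reduced model $\widetilde{\mathcal G}$ of order at most $2\sum_jn_j$ such that*
$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}\le\sum_{j\ge0}2^{j/2}\Big(2n_j\,\sigma_{n_j+1}(H_j)^2+\operatorname{tail}_{n_j}(H_j)^2\Big)^{1/2}, \tag{7}
$$
$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_\infty}\le\sum_{j\ge0}\sigma_{n_j+1}(H_j). \tag{8}
$$

*Proof.* Put $m_j(t)=e^{-\beta_jt}-e^{-3\beta_jt}$. Then
$$
m_j(t)g_j(t)=\big(e^{(1-2^j)t}-e^{(1-2^{j+1})t}\big)g(t).
$$
The sum over $j$ telescopes, so $g=\sum_jm_jg_j$ in $L_1$ and in $L_2$.

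Let $f_j$ be the approximant of $g_j$ of order at most $n_j$ from Theorem 1, with $f_j=0$ if $n_j=0$. Multiplication by an exponential shifts the state matrix. Hence $\tilde g=\sum_jm_jf_j$ is the impulse response of a stable model of order at most $2\sum_jn_j$. With $d_j=g_j-f_j$, we have
$$
g-\tilde g=\sum_jm_jd_j,\qquad\|H_{d_j}\|=\sigma_{n_j+1}(H_j).
$$

For (7), bound the first $2n_j$ singular values of $H_{d_j}$ by its norm. For the others, (2) gives $\sigma_{l+n_j}(H_{d_j})\le\sigma_l(H_j)$ with $l>n_j$. Therefore
$$
\|H_{d_j}\|_{\mathcal N_2}^2\le2n_j\,\sigma_{n_j+1}(H_j)^2+\operatorname{tail}_{n_j}(H_j)^2 .
$$
Since $m_j(t)^2\le1-e^{-2\beta_jt}\le2^jt$, (3) yields $\|m_jd_j\|_{L_2}\le2^{j/2}\|H_{d_j}\|_{\mathcal N_2}$. Summing over $j$ proves (7).

For (8), fix $\omega\in\mathbb R$ and unit vectors $u\in U$, $y\in Y$. Put $s_1=\beta_j+\mathrm i\omega$ and $s_2=3\beta_j+\mathrm i\omega$. Fubini's theorem gives
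$$
\int_0^\infty\!\!\int_0^\infty\langle d_j(t+\tau)u,y\rangle_Y\,e^{-s_1t-s_2\tau}\,\mathrm d\tau\,\mathrm dt
=\frac1{2\beta_j}\big\langle\mathscr L[m_jd_j](\mathrm i\omega)u,y\big\rangle_Y .
$$
The left side has modulus at most $\|H_{d_j}\|(2\beta_j)^{-1/2}(6\beta_j)^{-1/2}$. Thus $\|\mathscr L[m_jd_j]\|_{\mathcal H_\infty}\le\|H_{d_j}\|/\sqrt3$, and summing proves (8). ∎

**Corollary 4.** *In the setting of Lemma 3, suppose that $\sigma_n(H_j)\le D\,2^{-j}n^{-\gamma}$ for all $n\ge1$ and $j\ge0$, where $\gamma\ge1/2$. For every $r\ge1$ there is a reduced model of order at most $r$ with*
$$
\|\mathcal G-\mathcal G_r\|_{\mathcal H_\infty}\le\kappa_\gamma Dr^{-\gamma}.
$$
*If $\gamma>1/2$, the same model satisfies $\|\mathcal G-\mathcal G_r\|_{\mathcal H_2}\le\kappa_\gamma Dr^{1/2-\gamma}$.*

*Proof.* Take $n_j=\lfloor r/(4(j+1)^2)\rfloor$. Then $2\sum_jn_j\le\pi^2r/12<r$ and $n_j+1\ge r/(4(j+1)^2)$. The $j$th term of (8) is at most $\kappa_\gamma D2^{-j}(j+1)^{2\gamma}r^{-\gamma}$. For $\gamma>1/2$, the $j$th term of (7) is at most
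$$
\kappa_\gamma D2^{-j/2}(n_j+1)^{1/2-\gamma}\le\kappa_\gamma D2^{-j/2}(j+1)^{2\gamma-1}r^{1/2-\gamma}.
$$
Both series converge. ∎

### 3.4 Characterization of the rates

**Theorem 5 (Power rates).** *Let $X$ be a Banach space, $M\ge1$ and $0\le\alpha\le1/2$. The following are equivalent:*

1. $\Gamma_n(X)=O(n^{1/2-\alpha})$;
2. $E_{r,2}(\Sigma_M(X))=O(r^{-\alpha})$;
3. $E_{r,\infty}(\Sigma_M(X))=O(r^{-\alpha-1/2})$.

*More precisely, suppose that $\Gamma_n(X)\le Ln^{1/2-\alpha}$ for all $n$, with $\alpha>0$. Then each system in $\Sigma_M(X)$ has, for each $r\ge1$, one reduced model of order at most $r$ that satisfies both*
$$
\|\mathcal G-\mathcal G_r\|_{\mathcal H_2}\le\kappa_\alpha LM^2r^{-\alpha},\qquad
\|\mathcal G-\mathcal G_r\|_{\mathcal H_\infty}\le\kappa_\alpha LM^2r^{-\alpha-1/2}.
$$
*On every infinite dimensional $X$,*
$$
E_{r,2}(\Sigma_1(X))\ge\frac1{\sqrt{8r}},\qquad E_{r,\infty}(\Sigma_1(X))\ge\frac1{2r}. \tag{9}
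$$

*Proof.* Assume the first statement. By (6), Corollary 4 applies with $\gamma=\alpha+1/2$ and $D=eLM^2$. This gives the stated upper bounds and the other two statements. For $\alpha=0$, the second statement is trivial.

For the converses, take $v_1,\dots,v_n$ and $w_1,\dots,w_n$ in the unit balls of $X$ and $X^*$. The system with $\mathcal A=-\mathrm{id}_X$, $b_l=v_l/\sqrt n$ and $c_i=w_i/\sqrt n$ belongs to $\Sigma_1(X)$, and
$$
\mathcal G(s)=\frac K{s+1},\qquad K=\frac1n\big(\langle w_i,v_l\rangle\big)_{i,l=1}^n .
$$
Every value of a reduced model of order at most $r$ has rank at most $r$. Applying (2) along the imaginary axis gives
$$
E_{r,2}(\mathcal G)\ge\frac{\operatorname{tail}_r(K)}{\sqrt2},\qquad E_{r,\infty}(\mathcal G)\ge\sigma_{r+1}(K). \tag{10}
$$

We have $\sigma_1(K)\le1$, and $\sigma_l(K)^2\le(2/l)\operatorname{tail}_{\lfloor l/2\rfloor}(K)^2$ for $l\ge2$. Hence either the second or the third statement implies $\sigma_l(K)\le L'l^{-\alpha-1/2}$ for all $l$, with $L'$ independent of $n$ and of the vectors. It follows that
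$$
\big|\det(\langle w_i,v_l\rangle)\big|^{1/n}=n\Big(\prod_{l=1}^n\sigma_l(K)\Big)^{1/n}\le L'n\,(n!)^{-(\alpha+1/2)/n}\le eL'n^{1/2-\alpha}.
$$
This is the first statement.

For (9), take $n=2r$ and an Auerbach basis of an $n$-dimensional subspace. Extend its coordinate functionals by the Hahn–Banach theorem. Then $K=I/(2r)$, and (10) gives both bounds. ∎

**Remark 3.3.** The two endpoints deserve mention. The best possible pair of rates, $r^{-1/2}$ and $r^{-1}$, holds exactly on weak Hilbert spaces. In particular, it holds on some spaces that admit no equivalent Hilbert norm. At the other end, $\Gamma_n(X)\le\sqrt n$ shows that the $\mathcal H_\infty$ rate $r^{-1/2}$ holds on every Banach space.

For $\alpha=0$, Theorem 5 does not say whether the worst-case $\mathcal H_2$ error tends to zero. We settle this with the following lemma, which is proved in Appendix A.

**Lemma 6.** *Let $X$ have nontrivial type and let $\varepsilon>0$. There is $N=N(X,\varepsilon)$ such that every operator $K$ as in Lemma 2 satisfies $\operatorname{tail}_N(K)\le\varepsilon\|\varphi\|_2\|\psi\|_2$.*

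**Theorem 7 (Existence of a uniform rate).** *If $X$ has nontrivial type, then $E_{r,2}(\Sigma_M(X))\to0$ as $r\to\infty$, for every $M\ge1$. If $X$ has trivial type, then for every $r\ge0$,*
$$
E_{r,2}(\Sigma_1(X))=\frac1{\sqrt2},\qquad E_{r,\infty}(\Sigma_1(X))\ge\frac1{\sqrt{r+1}} .
$$

*Proof.* Suppose that $X$ has nontrivial type. Fix $\varepsilon>0$ and $J\ge1$, and take $N$ from Lemma 6. By (5), $\operatorname{tail}_N(H_j)\le\varepsilon M^22^{-j}$ for every $j$.

Apply Lemma 3 with $n_j=2N$ for $j<J$ and $n_j=0$ otherwise. Since $N\sigma_{2N+1}(H_j)^2\le\operatorname{tail}_N(H_j)^2$, (6) and (7) give
$$
E_{4NJ,2}(\Sigma_M(X))\le M^2\Big(\sqrt5\,\varepsilon\sum_{j<J}2^{-j/2}+\sum_{j\ge J}2^{-j/2}\Big).
$$
The right side is arbitrarily small for small $\varepsilon$ and large $J$.

Now suppose that $X$ has trivial type. Take $n>r$ and vectors as in (4). The Hahn–Banach theorem provides $w_1,\dots,w_n$ in the unit ball of $X^*$ with $\langle w_h,v_l\rangle=(1-\varepsilon)e^{2\pi\mathrm ihl/n}$. All $n$ singular values of the matrix $K$ in (10) then equal $(1-\varepsilon)/\sqrt n$.

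Letting $\varepsilon\to0$ with $n=r+1$ gives the $\mathcal H_\infty$ bound. Letting $\varepsilon\to0$ and $n\to\infty$ gives $E_{r,2}(\Sigma_1(X))\ge1/\sqrt2$. The zero model gives the reverse inequality, because $\|g(t)\|_{\mathcal N_2}\le e^{-t}$. ∎

## 4 Sharp rates on $L_p$ with one input and one output

The lower bounds of Section 3 use many inputs and outputs and trivial dynamics. On $L_p$ the same loss of accuracy occurs for scalar systems, where the dynamics cause it. We also show that the loss persists for smooth actuators.

Throughout this section, $1\le p\le\infty$, $1/p+1/p'=1$ and $q=\max(p,p')$.

**Definition 4.1.** For an integer $k\ge0$, let $\Sigma_M^k(X)$ consist of the systems in $\Sigma_M(X)$ with $U=Y=\mathbb C$ whose actuator satisfies $b\in\mathcal D(\mathcal A^k)$ and $\|(\mathcal A+\mathrm{id}_X)^kb\|\le1$.

### 4.1 Upper bounds

The following estimate is known. We include the short interpolation argument, which is due to Pisier [19].

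**Lemma 8.** *If $X$ is a space $L_p(\mu)$ or a Schatten class $S_p$, then $\Gamma_n(X)\le n^{1/2-1/q}$.*

*Proof.* The case $q=\infty$ is Hadamard's inequality, so let $1<p<\infty$. A unitary $n\times n$ matrix $Q$ acts on $\ell_2^n(Z)$ with norm at most $\sqrt n$ for every Banach space $Z$, by the Cauchy–Schwarz inequality. The norm is one if $Z$ is a Hilbert space. Complex interpolation between the exponents $2$ and $1$, or $2$ and $\infty$, bounds its norm on $\ell_2^n(X)$ by $n^{1/2-1/q}$.

Let $W=(\langle w_i,v_j\rangle)$, with vectors from the unit balls. For a suitable unitary $Q$,
$$
n|\det W|^{1/n}\le\sum_l\sigma_l(W)=\sum_i\Big\langle w_i,\sum_jQ_{ij}v_j\Big\rangle\le n\cdot n^{1/2-1/q}. \qquad ∎
$$

**Lemma 9.** *Suppose that $\Gamma_n(X)\le Ln^{1/2-\alpha}$ for all $n$, where $0\le\alpha\le1/2$, and let $k\ge1$. Then*
$$
E_{r,2}(\Sigma_M^k(X))\le\kappa_{k,\alpha}LM^2r^{-k-\alpha},\qquad
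E_{r,\infty}(\Sigma_M^k(X))\le\kappa_{k,\alpha}LM^2r^{-k-\alpha-1/2}.
$$

*Proof.* Fix $j\ge0$ and $n\ge1$, and write $\beta=\beta_j\ge1/2$. The function $x(\tau)=e^\tau\mathcal T_\tau b$ is $k$ times continuously differentiable, with $\|x^{(k)}\|\le M$.

Define $0=\tau_0<\dots<\tau_n=\infty$ by $e^{-\beta\tau_l/(2k)}=1-l/n$. On $[\tau_l,\tau_{l+1})$, let $P$ be the Taylor polynomial of $x$ at $\tau_l$ of degree $k-1$. On this interval,
$$
(\tau-\tau_l)e^{-\beta\tau/(2k)}\le\int_{\tau_l}^{\tau_{l+1}}e^{-\beta t/(2k)}\,\mathrm dt=\frac{2k}{\beta n}\le\frac{4k}n .
$$
Taylor's theorem therefore gives
$$
e^{-\beta\tau}\|x(\tau)-P(\tau)\|\le\kappa_kMn^{-k}e^{-\beta\tau/2}.
$$

In (5) we have $\xi=e^{-\beta\tau}x$. Replacing $\xi$ by $e^{-\beta\tau}P$ produces an operator of rank at most $kn$. Applying Lemma 2 to the difference and using (2), we obtain
$$
\sigma_{(k+1)n}(H_j)\le\kappa_kLM^22^{-j}n^{-k-\alpha-1/2}.
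$$
Monotonicity extends this estimate to all indices at least $k+1$. The first bound in (6) covers the smaller indices, since $L\ge\Gamma_1(X)=1$. Now apply Corollary 4 with $\gamma=k+\alpha+1/2$. ∎

### 4.2 An example: the Koopman semigroup of a rotation

Let $\mathbb T=\mathbb R/\mathbb Z$. Put $X_p=L_p(\mathbb T)$ for $p<\infty$ and $X_\infty=C(\mathbb T)$. We consider
$$
\frac{\partial x}{\partial t}=\frac{\partial x}{\partial\theta}-x+b(\theta)u(t),\qquad y(t)=\int_{\mathbb T}c(\theta)x(\theta,t)\,\mathrm d\theta. \tag{11}
$$
The semigroup $(\mathcal T_tf)(\theta)=e^{-t}f(\theta+t)$ is the damped Koopman semigroup of the flow $\dot\theta=1$. The impulse response is
$$
g(t)=e^{-t}\sum_{l\in\mathbb Z}a_le^{2\pi\mathrm ilt},\qquad a_l=\hat b(l)\,\hat c(-l). \tag{12}
$$
We pair Rudin–Shapiro polynomials [21] with Fejér kernels, a classical device in the theory of $L_p$ Fourier multipliers.

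**Theorem 10 (Lower bounds for a rotation).** *Let $1\le p\le\infty$ and $k\ge0$. Let $\delta_0,\delta_1,\dots\ge0$ satisfy $\sum_m\delta_m\le1$. There are nonnegative functions $b,c$ such that (11) belongs to $\Sigma_1^k(X_p)$ and, for all integers $m\ge0$ and $2^{m-1}<r\le2^m$,*
$$
E_{r,2}(\mathcal G)\ge\kappa_k\,\delta_m^2\,r^{-k-1/q},\qquad
E_{r,\infty}(\mathcal G)\ge\sigma_{r+1}(H_g)\ge\kappa_k\,\delta_m^2\,r^{-k-1/2-1/q}.
$$

*Proof.* We first bound the errors in terms of the coefficients in (12). For a scalar impulse response $f$, let $K_f$ be the operator on $L_2(0,1)$ with kernel $e^{t+\tau}f(t+\tau)$. It is obtained from $H_f$ by restriction and by two multiplications of norm $e$. Hence
$$
\sigma_n(K_f)\le e^2\sigma_n(H_f),\qquad \|K_f\|_{\mathcal N_2}\le e^2\|f\|_{L_2}.
$$

The kernel of $K_g$ is $\sum_la_le^{2\pi\mathrm ilt}e^{2\pi\mathrm il\tau}$. Its singular values are therefore the numbers $|a_l|$ in decreasing order, which we denote by $a_1^*\ge a_2^*\ge\cdots$. For a reduced model of order at most $r$ with impulse response $\tilde g$, the operator $K_{\tilde g}$ has rank at most $r$. Thus (2) gives
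$$
E_{r,2}(\mathcal G)\ge e^{-2}\Big(\sum_{l>r}(a_l^*)^2\Big)^{1/2},\qquad\sigma_{r+1}(H_g)\ge e^{-2}a_{r+1}^*. \tag{13}
$$

We now choose $b$ and $c$. For $N=2^m$, the Rudin–Shapiro construction gives a polynomial $R_m(\theta)=\sum_{l=N}^{2N-1}\pm e^{2\pi\mathrm il\theta}$ with $\|R_m\|_\infty\le\sqrt{2N}$. Define
$$
\rho_m=\frac12+\frac{\operatorname{Re}R_m}{2\sqrt{2N}},\qquad
\phi_m(\theta)=(4N)^{-1/q}\sum_{|l|<4N}\Big(1-\frac{|l|}{4N}\Big)e^{2\pi\mathrm il\theta}.
$$
Then $0\le\rho_m\le1$. The sum in $\phi_m$ is a Fejér kernel, which is nonnegative with $L_1$ norm $1$ and $L_\infty$ norm $4N$. Hence $\phi_m\ge0$ and $\|\phi_m\|_{q'}\le1$, where $q'=\min(p,p')$. For $N\le|l|<2N$,
$$
|\hat\rho_m(l)|=\tfrac14(2N)^{-1/2},\qquad\hat\phi_m(l)\ge\tfrac12(4N)^{-1/q}.
$$

Put $(b_m,c_m)=(\rho_m,\phi_m)$ if $p\ge2$, and $(b_m,c_m)=(\phi_m,\rho_m)$ if $p<2$. In both cases $\|b_m\|_p\le1$ and $\|c_m\|_{p'}\le1$. Set
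$$
b=\sum_m\delta_m(8\pi2^m)^{-k}b_m,\qquad c=\sum_m\delta_mc_m .
$$
Here $\mathcal A+\mathrm{id}=\mathrm d/\mathrm d\theta$, and $b_m$ has degree less than $4\cdot2^m$. Bernstein's inequality shows that $b\in\mathcal D(\mathcal A^k)$ and that $\|b\|_p$, $\|b^{(k)}\|_p$ and $\|c\|_{p'}$ are at most one. So the system belongs to $\Sigma_1^k(X_p)$.

Apart from $l=0$, the polynomials $\rho_m$ have disjoint spectra. All Fourier coefficients of all $\phi_m$ are nonnegative. Hence no cancellation occurs, and each of the $2N$ indices with $N\le|l|<2N$ satisfies
$$
|a_l|\ge\tfrac18\,\delta_m^2\,(8\pi N)^{-k}(2N)^{-1/2}(4N)^{-1/q}.
$$
If $N/2<r\le N$, at least $N$ coefficients of this size remain after the $r$ largest are removed. Inserting this into (13) proves the theorem. ∎

### 4.3 The exact rates

**Theorem 11 (Sharp rates on $L_p$).** *Let $X$ be an infinite dimensional space $L_p(\mu)$ or Schatten class $S_p$, with $1\le p\le\infty$. For $p=\infty$, $X$ may also be an infinite dimensional space $C(K)$. For every $M\ge1$ and every integer $k\ge0$,*
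$$
E_{r,2}(\Sigma_M^k(X))\asymp r^{-k-1/q},\qquad E_{r,\infty}(\Sigma_M^k(X))\asymp r^{-k-1/2-1/q}\qquad(r\ge1),
$$
*with constants depending only on $p$, $k$ and $M$. The rates for $k=0$ also hold for the full class $\Sigma_M(X)$.*

*Proof.* The upper bounds follow from Theorem 5 and Lemmas 8 and 9 with $\alpha=1/q$. For $C(K)$ we use $\Gamma_n\le\sqrt n$.

For the lower bounds, fix $r$ and choose $m$ with $2^{m-1}<r\le2^m$. Apply Theorem 10 with $\delta_m=1$ and all other weights zero, so that $b$ and $c$ are trigonometric polynomials. We transfer this system to $X$ by an upwind discretization.

Equip $\ell_p^n$ with the normalized counting measure. Each of the listed spaces admits contractions $\iota\colon\ell_p^n\to X$ and $\Pi\colon X\to\ell_p^n$ with $\Pi\iota=I$. These come from disjointly supported functions or from diagonal matrices. Let $(Sv)_h=v_{h+1}$ be the cyclic shift, and put
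$$
\mathcal A_n=n(\iota S\Pi-\mathrm{id}_X)-\mathrm{id}_X .
$$
Since $\|\iota S\Pi\|\le1$, we have $\|e^{t\mathcal A_n}\|\le e^{-t}$. Moreover, $(\mathcal A_n+\mathrm{id}_X)\iota=\iota\,n(S-I)$.

Take the actuator $\iota\big((b(h/n))_h\big)$ and the sensor $x\mapsto\frac1n\sum_hc(h/n)(\Pi x)_h$. Convergence of Riemann sums and difference quotients shows that they satisfy the norm bounds of Definitions 3.1 and 4.1 up to factors $1+o(1)$. For large $n$, the impulse response is the finite sum
$$
e^{-t}\sum_la_l\exp\big(tn(e^{2\pi\mathrm il/n}-1)\big).
$$
By dominated convergence it tends to (12) in $L_1$ and $L_2$. The transfer functions thus converge in $\mathcal H_\infty$ and $\mathcal H_2$. Both optimal errors are 1-Lipschitz in the corresponding norm, so the bounds of Theorem 10 pass to the supremum over $\Sigma_1^k(X)$. ∎

The extremal systems in Theorem 11 depend on $r$. A single system comes within a logarithmic factor at every order, which has the following consequence.

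**Corollary 12.** *For $p\ne2$, there is a system (11) in $\Sigma_1^0(X_p)$ with the following properties.*

1. $E_{r,2}(\mathcal G)\ge\kappa\,r^{-1/q}\log^{-4}(r+1)$ *for all $r\ge1$.*
2. *Its Hankel operator is not nuclear, although $E_{r,\infty}(\mathcal G)=O(r^{-1/2-1/q})$.*
3. *$\mathcal G$ has no exponentially stable realization with bounded input and output operators on any space $L_{\tilde p}(\mu)$ with $\max(\tilde p,\tilde p')<q$. In particular, it has none on a Hilbert space.*

*Proof.* Apply Theorem 10 with $k=0$ and $\delta_m=(m+2)^{-2}$. This gives the first assertion, together with
$$
\sigma_{r+1}(H_g)\ge\kappa\,r^{-1/2-1/q}\log^{-4}(r+1).
$$
The right side is not summable because $q>2$. The upper bound in the second assertion follows from Theorem 11.

After rescaling, a realization as in the third assertion would satisfy Theorem 5 with $\alpha=1/\max(\tilde p,\tilde p')>1/q$, by Lemma 8. This contradicts the first assertion. ∎

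## 5 Conclusions and future work

For the classes $\Sigma_M(X)$, we have characterized the power rates that any reduction method can guarantee on a given Banach space. Compared with a Hilbert space, the state space $L_p$ costs exactly a factor of order $r^{|1/2-1/p|}$ in both norms. On $L_1$ and $C(K)$, the optimality conditions of [22] remain valid, but no uniform $\mathcal H_2$ rate can accompany them without further assumptions.

Three questions remain. First, the converse in Theorem 5 uses a growing number of inputs and outputs. We have shown that scalar systems give the same exponent only for the spaces in Theorem 11. Second, Theorem 7 gives no explicit rate, and we do not know whether every space of nontrivial type admits some $\alpha>0$. Third, our upper bounds hold for globally $\mathcal H_2$ optimal models in the $\mathcal H_2$ norm, but we do not prove that an interpolation algorithm attains them.

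## Appendix A: Proof of Lemma 6

An operator $O$ from $X$ to a Hilbert space is *2-summing with constant one* if every finite family $(x_l)$ in $X$ satisfies
$$
\sum_l\|Ox_l\|^2\le\sup_{\|w\|_{X^*}\le1}\sum_l|\langle w,x_l\rangle|^2=\sup_{\|a\|_{\ell_2}\le1}\Big\|\sum_la_lx_l\Big\|^2. \tag{14}
$$
We claim that there is $N=N(X,\varepsilon)$ such that, for every such $O$, the image of the unit ball has an $\varepsilon$-net of at most $N$ points.

Suppose not. Then for every $n$ there are an operator $O_n$ satisfying (14) and points $x_{n,1},\dots,x_{n,n}$ in the unit ball whose images are at mutual distance at least $\varepsilon$. Put $x_{n,l}=0$ for $l>n$. Along a free ultrafilter, form the ultrapower $\widetilde X$, the ultraproduct $\widetilde O$ of the $O_n$, and the vectors $\tilde x_l=(x_{n,l})_n$. The images $\widetilde O\tilde x_l$ are again at mutual distance at least $\varepsilon$.

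The last supremum in (14) is over a compact finite dimensional set, so (14) passes to $\widetilde O$. A 2-summing operator maps weakly Cauchy sequences to norm convergent ones [5, Theorem 2.17]. Hence $(\tilde x_l)$ has no weakly Cauchy subsequence. By the Rosenthal–Dor theorem [6], it has a subsequence equivalent to the unit vector basis of $\ell_1$.

James's distortion theorem [11] then gives (4) in $\widetilde X$ for every $n$, with constant arbitrarily close to one. Finite dimensional subspaces of $\widetilde X$ embed almost isometrically into $X$. Thus $X$ has trivial type, which is a contradiction. This proves the claim.

Now let $K$ be as in Lemma 2, and normalize $\|\psi\|_2=1$. The operator $O\colon X\to L_2(\Omega')$ given by $Ox=\langle\eta(\cdot),x\rangle$ satisfies (14). Let $P$ be the orthogonal projection onto the span of an $\varepsilon$-net from the claim. Then $\operatorname{rank}P\le N$ and $\|(I-P)O\|\le\varepsilon$. By (2),
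$$
\operatorname{tail}_N(K)^2\le\|(I-P)K\|_{\mathcal N_2}^2=\int_\Omega\|(I-P)O\xi(z)\|^2\,\mathrm dz\le\varepsilon^2\|\varphi\|_2^2. \qquad ∎
$$

## References

1. V. M. Adamjan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sb.* 15 (1971).
2. L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard Marre, R. Zarouf. Lower bounds in $H^2$-rational approximation to Blaschke products. arXiv:2603.16295.
3. L. Baratchart, S. Chevillard, T. Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161.
4. R. F. Curtain, A. J. Sasane. Compactness and nuclearity of the Hankel operator and internal stability of infinite-dimensional state linear systems. *Internat. J. Control* 74 (2001).
5. J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.
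6. L. E. Dor. On sequences spanning a complex $\ell^1$ space. *Proc. Amer. Math. Soc.* 47 (1975).
7. S. Geiss. Grothendieck numbers of linear and continuous operators on Banach spaces. *Math. Nachr.* 148 (1990).
8. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39 (1984).
9. K. Glover, R. F. Curtain, J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.* 26 (1988).
10. K. Glover, J. Lam, J. R. Partington. Rational approximation of a class of infinite-dimensional systems: the $L_2$ case. In *Progress in Approximation Theory*, Academic Press, 1991.
11. R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.* 80 (1964).
12. A. Grothendieck. La théorie de Fredholm. *Bull. Soc. Math. France* 84 (1956).
13. S. Gugercin, A. C. Antoulas, C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30 (2008).
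14. C. Guiver, M. R. Opmeer. Model reduction by balanced truncation for systems with nuclear Hankel operators. *SIAM J. Control Optim.* 52 (2014).
15. T. Hytönen, J. van Neerven, M. Veraar, L. Weis. *Analysis in Banach Spaces II*. Springer, 2017.
16. H. König. *Eigenvalue Distribution of Compact Operators*. Birkhäuser, 1986.
17. M. R. Opmeer. Decay of Hankel singular values of analytic control systems. *Systems Control Lett.* 59 (2010).
18. V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
19. G. Pisier. Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.* 35 (1979).
20. G. Pisier. Weak Hilbert spaces. *Proc. London Math. Soc.* 56 (1988).
21. W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10 (1959).
22. C. Tilki, T. Breiten, S. Güğercin. From interpolation to $\mathcal H_2$ optimality: model reduction for infinite-dimensional linear control systems. arXiv:2604.12862.
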